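# Reaching Large Domain Shifts via Small Adversarial Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial data augmentation alternates small attacks with retraining, in the hope of producing a model that withstands large distribution shifts. We determine when it does. For log-concave features and a flexible learner, we show that in the limit of small steps and many samples, one run solves the Wasserstein worst-case problem at every radius within a factor $5/4$ in excess loss. The benchmark is the best measurable classifier, and the factor holds for any dimension and any number of classes. If the log-density of the features has Hessian at most $\kappa$, the penalized problem is solved within a factor $\frac43\frac{\gamma}{\gamma-\kappa}$ for every penalty $\gamma>\kappa$, and no finite factor holds for $\gamma<\kappa$. Finally, we let the transport cost depend on the current model. A simple rule then attains worst-case error within a factor $30$ of optimal whatever the curvature, while the fixed cost can lose an arbitrarily large factor.

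## 1 Introduction

A classifier trained on one population is often deployed on others that were never observed. A standard way to prepare for this is to surround the source distribution $P_0$ with a Wasserstein ball and solve

$$
\underset{f}{\text{minimize}}\ \sup_{Q:\,D(Q,P_0)\le\rho}\mathbb E_Q[\ell_f]. \tag{1}
$$

In practice the constraint is replaced by a penalty $\gamma D(Q,P_0)$. The adversary's problem is concave when $\gamma$ exceeds the smoothness constant $L$ of the loss [12]. For expressive models $L$ is very large, so this covers only tiny shifts. Changes of domain lie in the nonconcave regime $\gamma\ll L$.

Volpi et al. [14] proposed to reach that regime by iteration. They perturb training points slightly, add them to the dataset, retrain, and repeat, so that perturbations accumulate. Their theorems describe one step at a fixed model, for $\gamma>L$, and they present the iteration as a heuristic. It is unclear why it should solve (1): the adversary sees only the local shape of the loss, and it forgets where each point came from.

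In this work, we prove that the iteration is nearly optimal under a curvature condition on the data, and that the condition is sharp. For log-concave features, the checkpoints of a single run solve (1) within a factor $5/4$ for all $\rho$ (Theorem 1). In general, the requirement $\gamma>L$ on the model is replaced by $\gamma>\kappa$, where $\kappa$ measures how far the source is from log-concave. Below this threshold, every checkpoint can be arbitrarily far from optimal (Theorem 2). These statements concern a continuum limit, and we transfer them to the sampled algorithm with a nonconvex model class (Theorem 3).

The second idea in [14] is that the transport cost should depend on the model. We show that such dependence can overcome the curvature obstruction. Making perturbations cheap where the current model is steep gives a constant-factor guarantee on the error rate for every smooth source (Theorem 4).

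Our setting is idealized in three ways. The semantic feature map is frozen, the classifier on top of it is flexible, and each training phase nearly minimizes its loss. Our model-dependent cost also differs from the one in [14], which we do not analyze.

### Related work

Sinha et al. [12] give guarantees for $\gamma>L$. Later work addresses the nonconcave regime by strengthening the adversary, through particle dynamics [8, 16] or cyclically monotone maps [1]. The convergence bound in [1] includes the adversary's suboptimality as an additive term. We keep the weak adversary and bound the global worst-case loss of the resulting model.

The closest work on iteration is by Bungert, Laux and Stinson [6], who show that a modified adversarial training scheme converges to a weighted mean curvature flow. For us a continuum limit is an intermediate step toward an approximation ratio for the large-budget problem. In this respect, Theorem 1 resembles the comparison of early stopping with ridge regression in [2].

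Smoothing a classifier yields robustness certificates [7, 17]. Lange, Marcussen and Vasilyan [9] use a Harnack inequality in a purpose-built algorithm that learns robust classifiers under Gaussian marginals. In Theorems 1 and 3, the algorithm injects no noise and does not know the marginal. Its own fictitious domains supply the lower bound that matches our certificate.

We borrow the log-Harnack inequality and its pairing with transport costs from [5, 15], and the entropy bound on transport from [3, 11]. The coupling in Theorem 3 follows the method of [13]. The monotonicity argument in Theorem 4 is that of the relaxation method [10].

## 2 Method

**Worst-case problems on the semantic space.** As in the theorems of [14], we fix a feature map $g$ with image $\mathbb R^d$ and work with $z=g(x)$. A benchmark needs a fixed metric, since scaling $g$ up and the next layer down inflates the cost without changing the classifier.

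Labels lie in $\{1,\dots,m\}$, with $m\ge2$. Under $P_0$, the features have a density $p=e^{-V}$ with $V$ smooth and with finite second moment, and the label posterior is $\eta_0(y\mid z)$. A classifier $f$ is a Borel map from $\mathbb R^d$ to the probability simplex. Its loss is $\ell_f(z,y)=-\log f(y\mid z)$. Let $D(Q,P)$ be the infimum of $\frac12\mathbb E|Z-Z'|^2$ over couplings that preserve the label. We define

$$
R_\rho(f)=\sup_{D(Q,P_0)\le\rho}\mathbb E_Q\ell_f,\qquad
\Phi_\gamma(f)=\mathbb E_{P_0}\sup_{z'}\Big\{\ell_f(z',Y)-\frac\gamma2|z'-Z|^2\Big\}.
$$

Thus $\Phi_\gamma$ is the expected robust surrogate of [14]. For every $Q$,

$$
\mathbb E_Q\ell_f\le\Phi_\gamma(f)+\gamma D(Q,P_0). \tag{2}
$$

We write $\mathrm{Err}_\rho(f)$ for the worst misclassification probability of $\arg\max_y f(y\mid\cdot)$ over the same ball, with ties broken by a fixed rule. The infima over all classifiers are $R^\star_\rho$, $\Phi^\star_\gamma$ and $\mathrm{Err}^\star_\rho$.

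**Iterative procedure.** We allow the cost of moving a point to be scaled by a *mobility* $a_k:\mathbb R^d\to(0,1]$.

> **Algorithm 1: Adversarial Data Augmentation**
>
> **Input:** a dataset $S_0$ of $n$ independent samples from $P_0$, and a step $\tau$.
>
> For $k=0,1,\dots$:
> 1. Fit a classifier $f_k$ to $S_k$.
> 2. Draw $n$ points from $S_k$ uniformly with replacement.
> 3. Form $S_{k+1}$ by appending, for each drawn $(z,y)$, the point $(z^+,y)$ with
> $$z^+=\arg\max_{z'}\Big\{\ell_{f_k}(z',y)-\frac{|z'-z|^2}{2\tau a_k(z)}\Big\}.$$

With $a_k\equiv1$, this is Algorithm 1 of [14] with penalty $1/\tau$ and both phases run to completion. We take $\tau<1/L$, so every attack is a strongly concave problem. Progress is measured by the clock $t_k=\tau\sum_{j=2}^{k+1}1/j$. Our results also hold, with $t_k=k\tau$, for the variant that replaces every point by its perturbation.

**Checkpoints as an ensemble.** Suppose that the learner returns the posterior $\eta$ of the current data. Points of class $y$ then move with velocity $-a\nabla\log\eta_y$, so their flux is $-pa\nabla\eta_y$. These fluxes sum to zero. This suggests that the feature density stays equal to $p$, while

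$$
\partial_t\eta_t=p^{-1}\operatorname{div}(p\,a\nabla\eta_t). \tag{3}
$$

We take (3) as the definition of the limiting checkpoints $\eta_t$, and justify it in Theorem 3. Let $P_t$ have feature density $p$ and posterior $\eta_t$. Write $H_t=\mathbb E_{P_t}\ell_{\eta_t}$ for its Bayes loss, and $\Delta_t=H_t-H_0$.

For $a\equiv1$ we have $\eta_t=T_t\eta_0$, where $T_t$ is the Markov semigroup of $dZ=-\nabla V(Z)\,dt+\sqrt2\,dB$. The family $(\eta_t)$ takes the place of the separately trained ensemble in [14].

## 3 Theoretical Guarantees

We take $a\equiv1$ in Sections 3.1 and 3.2. No classifier has loss below $H_0$ even on the source, so we compare losses after subtracting $H_0$. This is stronger than comparing the losses themselves.

### 3.1 Near-Optimality for Large Shifts

**Assumption 1.** There is $\kappa\ge0$ such that $\nabla^2V\succeq-\kappa I$.

The case $\kappa=0$ is log-concavity. The following result allows any measurable $\eta_0$, including deterministic labels.

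**Theorem 1.** *Let Assumption 1 hold.*

*(a) Let $\gamma>\kappa$ and $t=\kappa^{-1}\log\frac{\gamma}{\gamma-\kappa}$, read as $1/\gamma$ when $\kappa=0$. Then*

$$
\Phi_\gamma(\eta_t)-H_0\le\frac43\cdot\frac{\gamma}{\gamma-\kappa}\,\big(\Phi^\star_\gamma-H_0\big).
$$

*(b) Let $\kappa=0$, $t>0$ and $\rho_t=t\Delta_{t/2}/4$. Then*

$$
R_{\rho_t}(\eta_t)-H_0\le\frac54\,\big(R^\star_{\rho_t}-H_0\big).
$$

*Unless the label is independent of the features, every $\rho>0$ equals $\rho_t$ for some $t$.*

The proof, in Appendix A.1, compares the model at time $t$ with the fictitious domain at time $t/2$. The Bayes loss of that domain bounds the robust surrogate of the later model from above. The domain is also cheap to reach, so it bounds the optimum from below. The radius $\rho_t$ served by a checkpoint is determined by the increase in training loss.

### 3.2 The Curvature Threshold

Our lower bounds hold for sources with the following regularity, which we also use for the sampled algorithm.

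**Assumption 2.** The derivatives of $V$ of each order at least two are bounded. The posterior $\eta_0$ is bounded away from zero and has bounded derivatives of each order.

**Theorem 2.** *Each statement below holds for a source with $d=1$ and $m=2$ that satisfies Assumption 2.*

*(a) Given $0<\gamma<\kappa$ and $M\ge1$, Assumption 1 holds and*

$$
\inf_{t\ge0}\Phi_\gamma(\eta_t)-H_0\ \ge\ M\big(\Phi^\star_\gamma-H_0\big)>0.
$$

*(b) Given $M\ge1$, at radius $\rho=2$ we have $\inf_t\mathrm{Err}_\rho(\eta_t)\ge1/4$ and $\mathrm{Err}^\star_\rho\le1/M$.*

*(c) The features are Gaussian, and the inequality of Theorem 1(a) fails for some $\gamma$ if $4/3$ is replaced by $1.21$.*

Part (a) shows that the threshold $\kappa$ is sharp, even if the stopping time is chosen in hindsight. Part (b) shows that, without control of the curvature, the failure extends to the constrained problem and to the error rate. See Appendix A.2 for the proof.

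### 3.3 Finite Samples and Finite Steps

Fix a horizon $T$ and a deterministic schedule of mobilities that changes at most $J$ times. The mobilities come from a finite family of smooth functions, each constant outside a compact set. In (3), we use $a=a_k$ on $[t_k,t_{k+1})$.

**Assumption 3.** There is a class $\mathcal F$ containing every $f_k$ and every $\eta_t$ with $t\le T+1$. Its losses are bounded by $L\ge1$, are $L$-Lipschitz in $z$, and have $L$-Lipschitz gradients. Whenever $t_k\le T$ and $t\in[t_k,t_{k+1}]$, the average loss of $f_k$ on $S_k$ exceeds that of $\eta_t$ by at most $\varepsilon$.

No convexity of $\mathcal F$ is required. Under Assumption 2, the diffusion associated with (3) has coefficients with bounded derivatives. Differentiating its flow shows that the $\eta_t$ satisfy these bounds for some $L$. Assumption 3 then holds for any $\varepsilon$-approximate empirical risk minimizer over the classifiers with these bounds.

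Let $\mathfrak R_n$ be the supremum over $t\le T+1$ of the Rademacher complexity $\mathbb E\sup_{f\in\mathcal F}|\frac1n\sum_i\sigma_i\ell_f(Z_i,Y_i)|$ under $P_t$. It tends to zero, because the losses are bounded and equi-Lipschitz and all $P_t$ have the same feature marginal.

**Theorem 3.** *Let Assumptions 2 and 3 hold, and let $\tau\le1/(2L)$. For $t\le T$ with $t\in[t_k,t_{k+1}]$,*

$$
\mathbb E\big[\mathbb E_{P_t}\ell_{f_k}\big]-H_t\le C\big(\tau+\varepsilon+\sqrt{\mathfrak R_n}\big)^{1/2}. \tag{4}
$$

*Here $C$ depends only on $L$, $T$, $J$, and the lower bounds and Lipschitz constants of the mobilities. As $n\to\infty$ and $\tau,\varepsilon\to0$ with $L$ fixed, $f_k-\eta_t\to0$ locally uniformly in probability. Also, $\Phi_\gamma(f_k)-\Phi_\gamma(\eta_t)$ and $R_\rho(f_k)-R_\rho(\eta_t)$ tend to zero in probability for all $\gamma,\rho>0$.*

Theorem 1 therefore holds for the models returned by Algorithm 1, up to a vanishing additive term. The smoothness $L$ affects that term but not the approximation factor. We defer the proof to Appendix A.3.

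### 3.4 Model-Dependent Costs

In Theorem 2(b), the model stays steep in a region that contains few samples. This suggests concentrating the augmentation wherever the model is steep.

Fix a nonzero smooth bump $\chi:\mathbb R^d\to[0,\frac12]$ of small support, and write $\bar f=(f*\chi)/\int\chi$. Norms of Jacobians are Frobenius norms.

> **Algorithm 2: Augmentation with a Model-Dependent Cost**
>
> **Input:** a threshold $\lambda$, a floor $\underline a\in(0,\frac12]$, a stage length $\vartheta$, a closed ball $B$, and a finite set $N\subset B$.
> 1. Let $f$ be the current fitted model. If $|\nabla\bar f(c)|\le\lambda$ for all $c\in N$, output $F=\bar f\circ\Pi_B$, where $\Pi_B$ is the projection onto $B$.
> 2. Otherwise pick a violating $c$. Continue Algorithm 1 with mobility $\underline a+\chi(c-\cdot)$ until the clock has advanced by at least $\vartheta$, and return to step 1.

**Theorem 4.** *Let Assumption 2 hold and let $\rho>0$. There is a choice of $\chi,\lambda,\underline a,\vartheta,B,N$ and an integer $J$ with the following property. Suppose that Assumption 3 holds, with a common $L$, for each schedule of at most $J$ stages. Then, with probability tending to one as $n\to\infty$ and $\tau,\varepsilon\to0$, Algorithm 2 stops within $J$ stages and*

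$$
\mathrm{Err}_\rho(F)\le30\,\mathrm{Err}^\star_\rho.
$$

The parameters and the sample size depend on the source, but the factor does not. Together with Theorem 2(b), this gives an unbounded gap between Algorithm 2 and the limiting checkpoints for the fixed cost. The proof is in Appendix A.4.

## 4 Conclusions and Future Work

Small adversarial steps, interleaved with retraining, nearly solve a worst-case problem in which the adversary may move points arbitrarily far. With a fixed cost, a uniform guarantee holds above the curvature of the source and fails below it. With a suitable model-dependent cost, the error rate is nearly optimal at any curvature.

Several questions remain. Our constant in (4) is exponential in $LT$, and passing from (4) to worst-case loss uses dimension-dependent estimates. The appending algorithm also needs about $e^{t/\tau}$ rounds, against $t/\tau$ for the replacing variant, so our results do not describe the few rounds used in practice. We leave open the case $\gamma=\kappa$, the best constants, and the analysis of a feature map that is itself retrained.

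## A Proofs

### A.1 Proof of Theorem 1

The semigroup $T_s$ is symmetric in $L^2(p)$. Put $\gamma(s)=\kappa/(1-e^{-2\kappa s})$, read as $1/(2s)$ when $\kappa=0$. We use three known facts.

**Lemma 1** ([3, 4, 5, 11, 15]). *Let Assumption 1 hold and let $s>0$.*

*(i) For measurable $u$ bounded above and away from zero,*
$$T_s(\log u)(z)\le\log T_su(z')+\tfrac{\gamma(s)}2|z-z'|^2.$$

*(ii) For smooth, bounded, Lipschitz $u$, we have $|\nabla T_su|\le e^{\kappa s}T_s|\nabla u|$. The operator $T_s$ maps bounded functions to functions of this kind.*

*(iii) For a bounded probability density $u$ with respect to $p$, set $u_r=T_ru$ and $I(r)=\int|\nabla u_r|^2/u_r\,dp$. Then*
$$\int(u\log u-u_s\log u_s)\,dp=\int_0^sI(r)\,dr,\qquad W_2(up,u_sp)\le\int_0^s\sqrt{I(r)}\,dr.$$

**Upper bound on the model.** Let $f$ be any classifier. Apply (i) to $f(y\mid\cdot)+\delta$ and let $\delta\downarrow0$. For all $z,z',y$, we get

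$$
\ell_{T_sf}(z',y)-\tfrac{\gamma(s)}2|z'-z|^2\le T_s[\ell_f(\cdot,y)](z).
$$

Take the supremum over $z'$, integrate against $\eta_0(y\mid z)p(z)$, and sum over $y$. By symmetry of $T_s$, this gives $\Phi_{\gamma(s)}(T_sf)\le\mathbb E_{P_s}\ell_f$. Choosing $f=\eta_s$, we obtain

$$
\Phi_{\gamma(s)}(\eta_{2s})\le H_0+\Delta_s. \tag{5}
$$

**Lower bound on the optimum.** For each class of probability $\pi_y>0$, apply (iii) to $\eta_0(y\mid\cdot)/\pi_y$, and call its Fisher information $I_y$. With $\bar I=\sum_y\pi_yI_y$, we have $\Delta_s=\int_0^s\bar I(r)\,dr$. By Cauchy–Schwarz,

$$
D(P_s,P_0)\le\frac12\sum_y\pi_y\,s\int_0^sI_y(r)\,dr=\frac s2\Delta_s. \tag{6}
$$

Every classifier has loss at least $H_s$ on $P_s$. Taking $s_0=1/(2\gamma)$ in (2) and (6) gives

$$
\Phi^\star_\gamma-H_0\ge\Big(1-\frac{\gamma s_0}2\Big)\Delta_{s_0}=\frac34\Delta_{s_0}. \tag{7}
$$

**Part (a).** Let $s=t/2$, so that $\gamma(s)=\gamma$. If $\kappa=0$, then $s=s_0$, and (5) and (7) give the claim.

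If $\kappa>0$, then $s\ge s_0$. By (ii) and Cauchy–Schwarz,

$$
\frac{|\nabla T_ru|^2}{T_ru}\le e^{2\kappa r}\,T_r\Big(\frac{|\nabla u|^2}u\Big).
$$

Hence $e^{-2\kappa r}\bar I(r)$ is nonincreasing on $(0,\infty)$. So is $\Delta_r/(e^{2\kappa r}-1)$, which is proportional to a running weighted average of it. Therefore

$$
\Delta_s\le\frac{e^{2\kappa s}-1}{e^{\kappa/\gamma}-1}\,\Delta_{s_0}\le\frac{\kappa/(\gamma-\kappa)}{\kappa/\gamma}\,\Delta_{s_0}=\frac\gamma{\gamma-\kappa}\Delta_{s_0}.
$$

Combining this with (5) and (7) proves (a).

**Part (b).** Let $s=t/2$ and $\rho=\rho_t=s\Delta_s/2$. By (6), $P_s$ lies in the ball of radius $\rho$, so $R^\star_\rho\ge H_0+\Delta_s$. By (2) and (5),

$$
R_\rho(\eta_t)\le H_0+\Delta_s+\frac\rho{2s}=H_0+\frac54\Delta_s.
$$

Finally, $\Delta_s$ is continuous and nondecreasing, and it vanishes identically only if $\eta_0$ is almost everywhere constant. Otherwise $s\Delta_s/2$ takes every positive value. ∎

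### A.2 Proof of Theorem 2

The labels are $\pm$, and we write $u_t(z)=\eta_t(-\mid z)$. One-dimensional diffusions preserve order, so $u_t$ is nonincreasing in $z$ whenever $u_0$ is.

**Part (a).** By rescaling, we may take $\kappa=1>\gamma$. Fix a smooth convex function $w$ that vanishes on $(-\infty,0]$ and has $w''=2$ on $[1,\infty)$. For large $b$, let

$$
p(z)\propto\exp\big(z^2/2-b\,w(|z|-b)\big).
$$

Then $V''\ge-1$. Since $w(v)\ge(v-1)^2$ for $v\ge1$, the normalizing constant is $e^{b^2/2+O(b)}$. Thus

$$
p(z)=e^{(z^2-b^2)/2+O(b)}\quad\text{on }[-b,b]. \tag{8}
$$

Let $\zeta$ be a smooth even bump, supported in $[-1,1]$ and nonincreasing on $[0,\infty)$. Define $u_0(0)=\frac12$ and $u_0'=-ce^{-z^2/2}\zeta$, with $c$ chosen so that $u_0=e^{-b^2}$ on $[1,\infty)$. The source satisfies Assumption 2 and is invariant under flipping both $z$ and the label.

*Shape of the checkpoints.* On $[-b,b]$, the generator is $\mathcal Lu=u''+zu'$. The function $\mathcal Lu_0=-ce^{-z^2/2}\zeta'$ is odd, and nonnegative on $[0,\infty)$. Reflecting the diffusion when it first hits zero shows that $\mathcal Lu_t=T_t\mathcal Lu_0\ge0$ on $[0,\infty)$.

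The standard Gaussian tail function $\Psi$ satisfies $\mathcal L\Psi=0$ on $[0,b]$, and $\Psi(0)=u_t(0)=\frac12$. Monotonicity and the maximum principle give

$$
u_t(b)\le u_t(z)\le u_t(b)+e^{-z^2/2}\qquad(0\le z\le b). \tag{9}
$$

*Lower bound for every checkpoint.* Let $\alpha=(1-\gamma)/(1+\gamma)$. At $\beta=\alpha$, the inequality

$$
1-\beta^2>\gamma\big(\beta+\sqrt{1-\beta^2}\big)^2 \tag{10}
$$

reduces to $(1-\sqrt\gamma)^2>0$. We can therefore fix $\beta\in(\alpha,1)$ satisfying (10). Put $q=e^{-(1-\beta^2)b^2/2}$.

If $u_t(b)\ge q$, the points of $[b-1,b]$ with label $+$ have loss at least $q$. By (8), they have probability $e^{-O(b)}$.

If $u_t(b)<q$, then (9) gives $u_t(z')\le2q$ at $z'=b\sqrt{1-\beta^2}$. Consider a point of $[-\beta b,-\beta b+1]$ with label $-$. Moving it to $z'$ shows that its robust surrogate is at least

$$
\frac{b^2}2\Big[1-\beta^2-\gamma\big(\beta+\sqrt{1-\beta^2}\big)^2\Big]-\log2,
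$$

which exceeds $1$ for large $b$. These points have probability at least $qe^{-O(b)}$.

The surrogate is nonnegative everywhere. In both cases, uniformly in $t$,

$$
\Phi_\gamma(\eta_t)\ge e^{-(1-\beta^2)b^2/2-O(b)}. \tag{11}
$$

*A better classifier.* Let $z_0=\alpha b$, and define

$$
q_+(z)=\max\{e^{-b^2},e^{-\gamma(z_0-z)_+^2/2}\},\qquad q_-(z)=q_+(-z),\qquad f(\pm\mid\cdot)=\frac{q_\pm}{q_++q_-}.
$$

Since $\log(q_++q_-)\le\min(q_+,q_-)$, we have $\ell_f\le b^2+1$ and

$$
\ell_f(z',+)\le\tfrac\gamma2(z_0-z')_+^2+e^{-b^2}+e^{-\gamma(|z'|+z_0)^2/2}.
$$

Consider a point $z\ge z_0+2$ with label $+$. For large $b$, every $z'$ with $|z'-z|\ge1$ has negative penalized loss. The surrogate at $z$ is therefore at most $e^{-b^2}+e^{-\gamma(z+z_0-1)^2/2}$.

We integrate this bound against $p$. On $[z_0,b]$, the second term has exponent $(z^2-b^2)/2-\gamma(z+z_0)^2/2$, up to $O(b)$. This is convex in $z$. It is at most $-(1-\alpha^2)b^2/2$ at both endpoints, because $\gamma(1+\alpha)^2=1-\alpha^2$. The same identity bounds the contribution of $z\ge b$.

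The remaining points with label $+$ have probability at most $e^{-b^2}+p([-1,z_0+2])$ and surrogate at most $b^2+1$. Using (8) and symmetry, we obtain

$$
\Phi^\star_\gamma\le e^{-(1-\alpha^2)b^2/2+O(b)}.
$$

As $\beta>\alpha$, comparison with (11) shows that $\inf_t\Phi_\gamma(\eta_t)/\Phi^\star_\gamma\to\infty$. Subtracting $H_0$ from both terms only increases the ratio, and $\Phi^\star_\gamma>H_0$ by (7).

**Part (b).** Let $\delta$ be small and $b$ large. Choose a smooth positive density with Gaussian tails that gives mass $0.3$ to $[-2,-1]$ and mass $0.7-\delta$ to $[b,b+1]$. Make it so small on part of $(0,1)$ that

$$
\int_1^{b+1}\frac{dz}{p(z)}\le\delta\int_0^1\frac{dz}{p(z)}.
$$

Let $u_0$ be smooth and nonincreasing, equal to $1-\delta$ on $(-\infty,-1]$ and to $\delta$ on $[0,\infty)$.

The mean of $u_t$ is constant and at most $0.3+2\delta$. By monotonicity, $u_t(b+1)\le(0.3+2\delta)/(1-\delta)$ for all $t$. The scale function of the diffusion is $\int1/p$, so from $1$ it exits $(0,b+1)$ at $0$ with probability at most $\delta$. Stopping at this exit time gives

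$$
u_t(1)\le2\delta+\sup_su_s(b+1)<\tfrac12.
$$

Every checkpoint thus predicts $+$ at $z=1$. Moving the points of $[-2,-1]$ with label $-$ there costs less than $2$ and produces error at least $1/4$. In contrast, thresholding at $b/2$ has worst-case error at most $2\delta+16/b^2$, by Markov's inequality.

**Part (c).** Take $p=N(0,1)$, $\gamma=1/3$ and $u_0=\frac12+\delta\psi$, where $\psi$ is smooth and compactly supported. Let $f(-\mid\cdot)=\frac12+\delta\varphi$, where $\varphi$ and its first two derivatives are bounded. Taylor expansion gives

$$
\Phi_\gamma(f)-H_0=2\delta^2\big(\|\varphi-\psi\|^2_{L^2(p)}+3\|\varphi'\|^2_{L^2(p)}\big)+O(\delta^3).
$$

Compare the checkpoint $\varphi=T_3\psi$ with $\varphi=\psi/4$. Let $\delta\to0$, and then let $\psi$ tend to the identity function in $H^1(p)$. The ratio tends to $\frac43\big[(1-e^{-3})^2+3e^{-6}\big]>1.21$. ∎

### A.3 Proof of Theorem 3

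Write $\ell_k=\ell_{f_k}$ and $\ell_t=\ell_{\eta_t}$, and suppress the label. Let $\alpha_k=1/(k+2)$ be the fraction of new points in $S_{k+1}$, and let $h_k=\tau\alpha_k=t_{k+1}-t_k$. For the replacing variant, $\alpha_k=1$. Implicit constants have the same dependence as $C$.

**Reference trajectories.** From each original sample, solve $\dot Z_t=a(Z_t)\nabla\ell_t(Z_t)$, keeping its label. By (3), the density $p\,\eta_t(y\mid\cdot)$ solves the continuity equation for this bounded Lipschitz velocity field. By uniqueness for that equation [3, Section 8.1], the $n$ labeled reference points at time $t$ are independent with law $P_t$. We pair each $z\in S_k$ with the trajectory of the original sample from which it descends.

**Sampling error.** Let $w^k_i$ be the fraction of $S_k$ that descends from sample $i$. These weights are independent of the data. They form a martingale with

$$
\mathbb E|w^{k+1}|^2\le\mathbb E|w^k|^2+\alpha_k^2/n,
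$$

so $\mathbb E|w^k|^2\le2/n$. In the replacing variant they stay equal to $1/n$.

For any $K>0$, the weights above $K/n$ have expected sum at most $2/K$. Symmetrize, and apply the contraction principle to the other weights. This gives

$$
\mathbb E\sup_{f\in\mathcal F}\Big|\sum_iw_i^k\ell_f(Z_t^i)-\mathbb E_{P_t}\ell_f\Big|\le\inf_{K>0}2\Big(K\mathfrak R_n+\frac{2L}K\Big)\le6\sqrt{L\mathfrak R_n}=:\delta. \tag{12}
$$

**One round.** For $z\in S_k$ and $t\in[t_k,t_{k+1}]$, set $e_t=z-Z_t$, $e=e_{t_k}$ and $A=a_k(Z_{t_k})$. Let $u=z^+-z$ and $v=Z_{t_{k+1}}-Z_{t_k}$. The optimality condition $u=\tau a_k(z)\nabla\ell_k(z^+)$ gives $|u|\le\tau L$. Also $|v|\le h_kL$, and

$$
\alpha_ku-v=A\int_{t_k}^{t_{k+1}}\big[\nabla\ell_k(z)-\nabla\ell_t(Z_t)\big]dt+O\big(h_k(|e|+\tau)\big).
$$

Since $a_k(Z_{t_{k+1}})=A(1+O(h_k))$, expanding the squares yields

$$
\begin{aligned}
\frac{(1-\alpha_k)|e-v|^2+\alpha_k|e+u-v|^2}{a_k(Z_{t_{k+1}})}
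\le\frac{|e|^2}A&+2\int_{t_k}^{t_{k+1}}\big\langle e_t,\nabla\ell_k(z)-\nabla\ell_t(Z_t)\big\rangle dt\\
&+O\big(h_k(|e|^2+\tau)\big).
\end{aligned} \tag{13}
$$

Taylor's inequality, applied to $\ell_k$ at $z$ and to $\ell_t$ at $Z_t$, bounds the inner product by

$$
\big[\ell_k(z)-\ell_t(z)\big]+\big[\ell_t(Z_t)-\ell_k(Z_t)\big]+L|e_t|^2.
$$

The first bracket averages to at most $\varepsilon$ over $S_k$, by Assumption 3. The expected average of the second is at most $2\delta$, by (12) and because $\eta_t$ minimizes the loss under $P_t$.

Let $E_k$ be the expected average of $|e|^2/A$ over $S_k$. When the mobility does not change, the expected average of the left side of (13) is $E_{k+1}$. Hence

$$
E_{k+1}\le(1+O(h_k))E_k+O\big(h_k(\tau+\varepsilon+\delta)\big).
$$

Each of the at most $J$ changes of mobility costs a further constant factor. Since $E_0=0$, we conclude that $E_k=O(\tau+\varepsilon+\delta)$.

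**Conclusion.** By (12), Assumption 3 and the Lipschitz bound,

$$
\mathbb E\big[\mathbb E_{P_t}(\ell_k-\ell_t)\big]\le2\delta+\varepsilon+2L\big(\sqrt{E_k}+\tau L\big).
$$

As the losses are bounded, this proves (4).

The left side is an expected Kullback–Leibler divergence, so Pinsker's inequality gives $f_k-\eta_t\to0$ in $L^2(p)$ in probability. These functions are equi-Lipschitz and at least $e^{-L}$, and $p$ is positive and continuous. The convergence is therefore locally uniform, and the same holds for the losses.

The surrogate at $z$ is bounded by $L$ and depends only on the loss within distance $\sqrt{2L/\gamma}$ of $z$. This gives the claim for $\Phi_\gamma$. The distributions with $D(Q,P_0)\le\rho$ are uniformly tight, which gives the claim for $R_\rho$. ∎

### A.4 Proof of Theorem 4

We view classifiers as $\mathbb R^m$-valued functions. We write $\|\cdot\|$ for the $L^2(p)$ norm and $\mathbf e_y$ for the basis vectors.

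**A Lipschitz comparator.** Assumption 2 gives $\mathrm{Err}^\star_\rho>0$. Let $q=1.01\,\mathrm{Err}^\star_\rho$, and choose $f^\star$ with $\mathrm{Err}_\rho(f^\star)<q$. Let $\mu(z,y)$ be the distance from $z$ to the set where $f^\star$ does not predict $y$. Put $\lambda_0=\sqrt{q/(2\rho)}$.

We claim that $P_0(\mu<1/\lambda_0)\le q$. Otherwise, we could move mass $q$ to misclassified positions at cost at most $q/(2\lambda_0^2)=\rho$, contradicting the choice of $f^\star$.

Define $v_y=\min\{1,\lambda_0\mu(\cdot,y)\}$. At most one component of $v$ is nonzero at each point, so $|\nabla v|\le\lambda_0$ almost everywhere. Moreover, $v(Z)=\mathbf e_Y$ outside an event of probability at most $q$. With $G=\mathbb E_{P_0}|\mathbf e_Y-\eta_0(Z)|^2$, this gives

$$
G+\|\eta_0-v\|^2=\mathbb E_{P_0}|\mathbf e_Y-v(Z)|^2\le2q. \tag{14}
$$

**Parameters.** Fix a small $\xi>0$, set $\lambda=(1+3\xi)\lambda_0$, and write $\chi_c=\chi(c-\cdot)$. Make the following choices in order.

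1. Choose $B$ with $p(B^c)\le\xi^2$.
2. Support $\chi$ in a ball of radius $r\le\xi/\lambda_0$ about the origin. Take $r$ so small that $p$ varies by a factor of at most $(1+\xi)^2$ on each ball of radius $r$ centered in $B$.
3. Set $T_0=\big(2\lambda_0^2\min_{c\in B}\int\chi_c\,dp\big)^{-1}$, and choose $\underline a$ with $\underline a\lambda_0^2T_0\le\xi^2$.
4. Choose $\vartheta$ so that, for $c\in B$, the matrix $\nabla\bar\eta_t(c)$ changes by at most $\xi\lambda_0$ in time $2\vartheta$. Its entries are integrals of $\eta_t$ against smooth, compactly supported functions. Integrating (3) by parts twice bounds their time derivatives uniformly over schedules, so such a $\vartheta$ exists.
5. Choose $N$ so fine that, for every classifier $f$, the bound $|\nabla\bar f|\le\lambda$ on $N$ implies $|\nabla\bar f|\le(1+4\xi)\lambda_0$ on $B$. This is possible because the second derivatives of $\bar f$ are bounded uniformly in $f$.

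Let $J=\lfloor T_0/\vartheta\rfloor+1$ and $\tau\le\vartheta$, so that each stage lasts between $\vartheta$ and $2\vartheta$.

There are finitely many sequences of at most $J$ centers. Run all of them with the same sample and the same randomness, so that the adaptive run coincides with one of them. Apply Theorem 3 with horizon $2J\vartheta$ and take a union bound. With probability tending to one, at every stage boundary,

$$
\|f_k-\eta_{t_k}\|\le\xi,\qquad\max_{c\in N}|\nabla\bar f_k(c)-\nabla\bar\eta_{t_k}(c)|\le\xi\lambda_0. \tag{15}
$$

We work on this event.

**Progress in each stage.** During a stage with center $c$, (15) and choice 4 give $|\nabla\bar\eta_t(c)|\ge(1+\xi)\lambda_0$. By Jensen's inequality and choice 2,

$$
\int\chi_c|\nabla\eta_t|^2dp\ge\lambda_0^2\int\chi_c\,dp\ge\int\chi_c|\nabla v|^2dp.
$$

With $a=\underline a+\chi_c$, equation (3) now yields

$$
\frac d{dt}\|\eta_t\|^2=-2\int a|\nabla\eta_t|^2dp\le-\frac1{T_0},
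$$

$$
\frac d{dt}\|\eta_t-v\|^2=-2\int a\langle\nabla\eta_t,\nabla\eta_t-\nabla v\rangle\,dp\le\int a\big(|\nabla v|^2-|\nabla\eta_t|^2\big)dp\le\underline a\lambda_0^2.
$$

Since $\|\eta_0\|\le1$, the first inequality forces the algorithm to stop by time $T_0$, hence within $J$ stages. By the second inequality, choice 3 and (15), the last fitted model satisfies $\|f-v\|\le\|\eta_0-v\|+2\xi$.

**The output.** By choice 5, $F$ is $(1+4\xi)\lambda_0$-Lipschitz on $\mathbb R^d$. Jensen's inequality and choices 1 and 2 give

$$
\|F-v\|\le(1+\xi)\|f-v\|+\lambda_0r+\sqrt2\,\xi\le\|\eta_0-v\|+O(\xi).
$$

Using (14), we obtain

$$
\mathbb E_{P_0}|\mathbf e_Y-F(Z)|^2=G+\|F-\eta_0\|^2\le G+4\|\eta_0-v\|^2+O(\xi)\le8q+O(\xi).
$$

Let $D(Q,P_0)\le\rho$. By Minkowski's inequality and the identity $\lambda_0\sqrt{2\rho}=\sqrt q$,

$$
\big(\mathbb E_Q|\mathbf e_Y-F(Z)|^2\big)^{1/2}\le\sqrt{8q+O(\xi)}+(1+4\xi)\sqrt q.
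$$

A misclassified point has $|\mathbf e_y-F(z)|^2\ge\frac12$, so $\mathrm{Err}_\rho(F)$ is at most twice the square of the right side. As $\xi\to0$, this bound tends to $2(1+\sqrt8)^2q<29.7\,\mathrm{Err}^\star_\rho$. Taking $\xi$ small enough completes the proof. ∎
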